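# Collective learning in polynomial time: coupled gated linear networks learn automata and decision trees from nested private data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that diffusive coupling can remove the bad local minima of a deep learning problem that is exponentially hard for statistical-query learners on the pooled data distribution. The units are wide, densely connected linear networks whose $D$ layers are gated by $D$ input bits. They have noisy neurons, a small activity penalty $\gamma$, a clipped square loss and slowly trained hidden layers. Each unit sees uniform inputs whose last bits are frozen to a random private context, and all context lengths are equally represented. Suppose that the target is bounded and has rank at most $r$ across every prefix–suffix cut. Then, with high probability, every low-energy local minimum of a large all-to-all ensemble with coupling $\sigma\ge1$ has mean excess test loss $O(r^2D^7(\gamma\sigma+1/\sigma))$. Joint training of all layers, with small random kicks, attains this bound with polynomial time and data. The targets include finite automata, decision trees and noisy parities of any size. The conclusion fails both at zero coupling and at strong coupling.

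---

A collective phase is most interesting when it lets a system do something that its parts cannot do. For learning systems there is a second benchmark, namely a single learner that receives everybody's data. Decentralized algorithms are usually judged by how closely they approach that learner, and disagreement between the units is counted as an error.

Arola-Fernández and Lacasa [1] proposed a different picture. They coupled deep networks trained on private data and coarse-grained the ensemble into a Ginzburg–Landau model with quenched disorder. As in the random Ginzburg–Landau model [2], disorder of zero mean produces order at intermediate coupling, and strong coupling destroys that order again. Their units also generalized to unseen data in experiments. The effective theory has one scalar per unit, so it does not say what the ordered phase computes. Which functions can the ensemble learn, and at what cost? Can it overcome the obstacles that depth creates for a single network [3]?

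Here we answer these questions for input-gated deep linear networks whose private data lie on subcubes with nested sets of free coordinates. At a suitable intermediate coupling, the ensemble learns in polynomial time every bounded function that a polynomial-size network of this architecture can represent. Under the pooled distribution, even networks of width one are exponentially hard to learn by statistical queries [4].

The closest results are those of Cornacchia, Mikulincer and Mossel. They show that two-layer networks, trained layer by layer with special losses, learn functions of a few coordinates from biased inputs [5] or from random walks [6]. Heterogeneous clients are also known to reveal shared linear representations [7], and decentralization can speed up convergence [8]. Our data model is different. In it, the targets may depend on all coordinates, the depth is arbitrary, and the guarantee covers every low-energy stable state of the jointly trained system.

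**Collective learning model –** An example is a pair $(x,y)$ with $x\in\{\pm1\}^D$ and $y\in[-1,1]$. The law of $y$ given $x$ is the same for all units, and the target is $f(x)=\mathbb E[y|x]$. There are $N$ units, $N/D$ at each *level* $t=1,\dots,D$. A unit $i$ of level $t$ has a private context $z_i\in\{\pm1\}^{D-t}$, drawn once, uniformly and independently. Its inputs have $x_{\le t}$ uniform and $x_{>t}=z_i$, so it sees a fraction $2^{t-D}$ of the input space.

All units have the same architecture, with $D$ hidden layers of width $M$:
$$
h_0=1,\quad s_t=x_tW_tH_{t-1},\quad h_t=s_t+\xi_t,\quad H_t=(h_0,\dots,h_t),\quad g=a\cdot H_D. \tag{1}
$$
The $\xi_t$ are independent standard Gaussian vectors, and we abbreviate $H=H_D$. This is a gated deep linear network [9], closely related to a linear second-order recurrent network [10]. Its output is a polynomial of degree up to $D$ in $x$.

We write $\mathbb E_i$ for expectation over the data of unit $i$ and the noise. The symbols $\mathbb E$, $(\cdot,\cdot)$ and $\|\cdot\|$ denote expectation, inner product and $L^2$ norm under uniform inputs and the noise. Euclidean and Frobenius norms are written $|\cdot|$. Brackets $\langle\cdot\rangle$ average over units, and $\mathrm{Var}(a)=\langle|a_i-\langle a\rangle|^2\rangle$.

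The local loss and its clipped version are
$$
L_i=\mathbb E_i(y-g)^2+\gamma\Omega_i,\qquad \Omega_i=\sum_{t}\mathbb E_i|s_t|^2,\qquad \mathcal L_i=\frac{1-e^{-\gamma L_i}}{\gamma}. \tag{2}
$$
The activity penalty replaces the weight decay of [1]. Clipping multiplies a unit's gradient by $e^{-\gamma L_i}$, which prevents exploding gradients. The trainable parameters are $\theta=(a,V)$, with $W=\sqrt\lambda\,V$ and $0<\lambda\le1$. A small $\lambda$ makes the hidden layers slow.

The dynamics is that of [1]:
$$
\theta_i\leftarrow\theta_i-\eta\nabla\mathcal L_i(\theta_i)+\frac{\eta\sigma}{N}\sum_jq_{ij}(\theta_j-\theta_i). \tag{3}
$$
For symmetric $q_{ij}\ge0$, it is gradient descent on the energy
$$
\mathcal E=N\Big[\langle\mathcal L_i\rangle+\frac\sigma2\mathsf V(\theta)\Big],\qquad \mathsf V(\theta)=\frac1{2N^2}\sum_{i,j}q_{ij}|\theta_i-\theta_j|^2 .
$$
We assume $\mu\,\mathrm{Var}\le\mathsf V\le\mathrm{Var}$ for some $\mu>0$. All-to-all coupling has $\mu=1$, and suitably weighted sparse expanders have constant $\mu$.

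The order parameter is the excess test loss on the whole input space, with each unit using its own parameters:
$$
\mathrm{Err}=\big\langle\|f-g_i\|^2\big\rangle .
$$

**Landscape theory –** A function $F$ has *rank at most $r$* if, for every $t$, the matrix $F(x_{\le t};x_{>t})$ has rank at most $r$. A state is *nearly stable* if
$$
\mathcal E\le \tfrac32N,\qquad|\nabla\mathcal E|\le\lambda^2,\qquad\nabla^2\mathcal E\succeq-\lambda^2I .
$$
Since $\mathcal E(0)\le N$, this includes every local minimum whose energy is at most that of the untrained state. Throughout we assume
$$
0<\gamma\le\frac1{4D},\qquad M\ge8\gamma^{-4},\qquad 0<\varepsilon<1 .
$$

*Intermediate coupling* – Our main result controls all nearly stable states at once.

**Theorem 1.** *There is a polynomial $P=P(M,\sigma,1/\mu,1/\varepsilon)$ with the following property. Let $\sigma\ge1$, $N\ge P$ and $\lambda\le1/(NP)$. With probability at least $1-\varepsilon$ over the contexts, every nearly stable state satisfies the following for all $r\ge1$.*

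*(a) Let $H$ be computed with the mean hidden weights. For every $F$ of rank at most $r$,*
$$
\min_v\|f-v\cdot H\|^2\le\|f-F\|^2+35\,rD^2(\gamma\sigma+\sqrt\gamma). \tag{4}
$$

*(b) If $f$ itself has rank at most $r$, then*
$$
\mathrm{Err}\le\frac{10^5\,r^2D^7}{\mu}\Big(\gamma\sigma+\frac1\sigma\Big). \tag{5}
$$

Part (a) makes no structural assumption on the target. It says that the learned representation competes with every low-rank predictor. Part (b) says that the units themselves generalize beyond their private subcubes.

**Theorem 2.** *Start Eq. (3) at $\theta=0$, and every $T_1$ steps add independent Gaussian kicks of standard deviation $\nu$ to all parameters. Let each unit estimate its gradient from $n$ fresh private examples per step, as in Appendix B. One can choose $T,T_1,n,1/\eta,1/\nu$ polynomial in $M,N,\sigma,1/\lambda,1/\varepsilon$, independently of the target, such that with probability at least $1-\varepsilon$ all but a fraction $\varepsilon$ of the first $T$ states are nearly stable.*

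To combine the two theorems, take
$$
\sigma=\gamma^{-1/2}=\frac{2\cdot10^5\,r^2D^7}{\mu\varepsilon}.
$$
For any target of rank at most $r$, with probability at least $1-2\varepsilon$, the ensemble then has $\mathrm{Err}\le\varepsilon$ at all but a fraction $\varepsilon$ of its steps. Its size, data and number of arithmetic operations can all be taken polynomial in $D,r,1/\mu,1/\varepsilon$.

*Zero and strong coupling* – The conclusion fails at both ends.

**Proposition 3.** *Let $D\ge2$ and $\chi(x)=x_1\cdots x_D$.*

*(a) At $\sigma=0$, each unit of level below $D$ has expected test loss at least $1/2$ on some rank-one target, whatever learning rule it uses.*

*(b) Let $y=\chi(x)$. With probability at least $1-16/(\gamma ND)$, the state $\theta=0$ is a strict local minimum of $\mathcal E$ for every $\sigma\ge4/(\mu\gamma)$. It has $\mathrm{Err}=1$.*

*Microscopic mechanism* – The proofs are in the appendices, and we describe their logic here. A spare neuron in layer $t$ can compute any feature $\phi=x_t\,v\cdot H_{t-1}$. Unit $i$ has some correlation $\delta_i$ between its residual and $\phi$. These correlations play the role of the quenched disorder of [1], and their mean may vanish. At finite coupling, however, each unit can move its readout in the direction of its own $\delta_i$. The neuron then switches on unless
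$$
\langle\delta_i^2\rangle\lesssim\gamma\sigma. \tag{6}
$$

At a stable state, Eq. (6) holds for every normalized feature in every layer. Each layer can therefore discard only small singular values of the target, and the losses add up along the depth instead of multiplying. A shared readout then fits all the data, and strong enough coupling makes the private corrections small. Thus disagreement builds the representation and fades once it is built.

**Consequences –** The rank condition covers several standard classes.

- A finite automaton with $r$ states has rank at most $r$, because the prefix matters only through the current state. The same holds for a width-$r$ branching program that reads the bits in order.
- A decision tree with $r$ leaves, or a polynomial with $r$ monomials, is a sum of $r$ product functions and has rank at most $r$.
- A parity of any size has rank one, also when labels are flipped at random at a fixed rate.
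- The noise-averaged output of any network (1) of width $m$ has rank at most $1+Dm$, because it is linear in the noise average of $H_t$ once $x_{>t}$ is fixed.

The last item shows that polynomial rank is necessary for a polynomial-size network (1) to represent a target. Theorems 1 and 2 show that, for bounded targets, it is also sufficient for learning.

Averaged over the contexts, the pooled inputs are uniform. Under that distribution, learning parities by statistical queries of tolerance $2^{-D/3}$ requires $\Omega(2^{D/3})$ queries [4]. This applies to training any architecture with bounded population gradients known to that tolerance. The comparison concerns learners that see only the pooled distribution. A central learner that records which unit produced each example can simulate the ensemble.

**Discussion –** Specialized algorithms learn these classes from queries [11,12], and some of them from random walks [13]. Our analysis borrows from them. Averaging squared correlations over a random suffix is the idea of Goldreich–Levin and Kushilevitz–Mansour [11]. Successive projections underlie the tensor-train decomposition [14] and its agnostic use in [15]. Testing stability with a spare neuron follows [16], and Appendix B adapts the saddle-escape argument of [17]. What is new is that diffusive coupling enforces this computation at every nearly stable state. There is no layerwise schedule, and the units exchange only parameters.

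The result has limits. The exponents are large, the networks are gated linear rather than ReLU, and the order of the layers must match the nesting of the data. We have not shown that the boundaries of the learning window are sharp transitions. Within this setting, the ordered phase at intermediate coupling has a computational meaning: it is where heterogeneous data make a hard deep learning problem tractable.

## Appendix A: Analytical results

Note that $D$ and $1/\gamma$ are at most $M$. Let $\tau$ be a small tolerance. We write $O^*(\tau)$ for a quantity whose norm is at most $\tau$ times a polynomial in $M,\sigma,1/\mu$. We take $\tau$ to be an inverse polynomial small enough to absorb the finitely many such errors below. We then take $N$ as large as Lemma 2 requires, and $\lambda\le\tau^2/N$. These choices define $P$.

The indicator that a unit has level $t$ is written $\mathbf 1_t$.

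### I. Preliminary estimates

Let $\mathsf W(x)$ be the strictly block lower triangular matrix with block rows $x_tW_t$. Put $G=(I-\mathsf W)^{-1}$ and $b=G^\top a$, so that $H=G\,(1,\xi)$. Blocks are indexed by layers. We have $G_{tt}=I$, the block $G_{tu}$ depends only on $x_{u+1},\dots,x_t$, and $b_t$ depends only on $x_{>t}$. Averaging over the noise gives
$$
L_i=\mathbb E_i\Big[(y-b_0)^2+\sum_{t\ge1}|b_t|^2\Big]+\gamma\Omega_i,\qquad\Omega_i=\mathbb E_i|G-I|^2, \tag{A1}
$$
and
$$
\mathbb E_i(v\cdot H)^2=\mathbb E_i|G^\top v|^2\le2(1+\Omega_i)|v|^2. \tag{A2}
$$

Let $\Sigma_t=\mathbb E\,s_ts_t^\top$ and $\Omega=\sum_t\operatorname{tr}\Sigma_t$. Under uniform inputs, $x_t$ and $\xi_t$ are centered and independent of $H_{t-1}$. Hence $\mathbb E HH^\top$ is block diagonal, with blocks $1$ and $I+\Sigma_t$, and
$$
|v|^2\le\|v\cdot H\|^2\le(1+\Omega)|v|^2,\qquad|W|^2\le\Omega. \tag{A3}
$$

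**Lemma 1.** *The derivatives of $\mathcal L_i$ of orders one to three in $(a,W)$ are bounded everywhere by a polynomial in $M$.*

*Proof.* In a unit direction $(\dot a,\dot W)$, the $k$-th Taylor coefficients of $G$ and $b^\top$ are
$$
G(\dot{\mathsf W}G)^k,\qquad b^\top(\dot{\mathsf W}G)^k+\dot a^\top G(\dot{\mathsf W}G)^{k-1}. \tag{A4}
$$
Each block is a sum of at most $(D+1)^{2k}$ products. Within a product, the factors taken from $b$ and $G$ depend on disjoint sets of bits, so they are independent under $\mathbb E_i$. The $L^2$ norm of the product is therefore at most the product of their $L^2$ norms.

By (A1), the derivatives of $L_i$ up to order three are at most $\mathrm{poly}(M)(1+L_i)^C$, for an absolute constant $C$. Every derivative of $\mathcal L_i$ is $e^{-\gamma L_i}$ times a polynomial in these, and the claim follows. ∎

For a cut $t$, a *prefix function* is a function of $(x_{\le t},\xi_{\le t})$. We write $f_z=f(\cdot,z)$ for $z=x_{>t}$.

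**Lemma 2.** *If $N\ge\mathrm{poly}(M,1/\tau,1/\varepsilon)$, then with probability at least $1-\varepsilon$ both of the following hold.*

*(i) For all $t$ and all prefix functions with $\|\phi\|\le1$,*
$$
\mathbb E_z(f_z,\phi)^2\le D\,\langle\mathbf 1_t(f_{z_i},\phi)^2\rangle+\tau .
$$

*(ii) For all $W$ and all $\phi=cf+v\cdot H$ with $|c|,|v|\le1$,*
$$
\langle e^{-\gamma^2\Omega_i}\mathbb E_i\phi^2\rangle\le\|\phi\|^2+10\tau/\gamma^2 .
$$

*Proof.* (i) The operators $f_z\otimes f_z$ have Hilbert–Schmidt norm at most one. Their empirical mean over one level therefore has mean squared error at most $D/N$. Apply Markov's inequality and a union bound over levels.

(ii) We use two standard facts. First, if each $p_z$ is a polynomial of degree at most $m$ in $w\in\mathbb R^p$, the sets $\{z:p_z(w)>0\}$ have VC dimension at most $2p\log_2(8em)$ [18]. Second, a sample of size polynomial in the VC dimension, $1/\tau$ and the inverse failure probability estimates the probabilities of all these sets within $\tau$ [19].

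For each context, $\mathbb E_i\phi^2-u$ is a polynomial of degree at most $2D+2$ in $(W,v,c,u)$. Apply the two facts at each level and integrate over $0\le u\le10/\gamma^2$. The mean of $\mathbb E_i\phi^2$ over contexts is $\|\phi\|^2$, so
$$
\langle\min(\mathbb E_i\phi^2,10/\gamma^2)\rangle\le\|\phi\|^2+10\tau/\gamma^2 .
$$
Finally, (A2) gives $e^{-\gamma^2\Omega_i}\mathbb E_i\phi^2\le e^{-\gamma^2\Omega_i}(6+4\Omega_i)\le10/\gamma^2$. ∎

### II. Reduction to shared hidden layers

Assume the event of Lemma 2, fix a nearly stable state, and let $W=\langle W_i\rangle$. The energy bound gives $|W_i-W|^2\le3N\lambda/\mu\le3\tau^2/\mu$.

Consider directions that move all $W_i$ by the same $\dot W$, normalized by $|\dot W|^2+\langle|\dot a_i|^2\rangle=1$. Their squared length in the coordinates $\theta$ is at most $N/\lambda$, and they leave the coupling energy of the hidden layers unchanged. Along them, $\mathcal E/N$ has first derivative at most $\lambda$ in absolute value and second derivative at least $-\lambda$.

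By Lemma 1, replacing every $W_i$ by $W$ changes these derivatives, and the losses $\mathcal L_i$, by $O^*(\tau)$. We make this replacement until the end of Section VI. Afterwards, $\langle\mathcal L_i\rangle+\frac\sigma2\mathsf V(a)\le2$.

Freeze the numbers $\omega_i=e^{-\gamma L_i}\le e^{-\gamma^2\Omega_i}$ at their present values, and define
$$
\mathcal Q(W,a)=\langle\omega_iL_i(a_i,W)\rangle+\frac\sigma2\mathsf V(a).
$$
We have $\nabla\mathcal L_i=\omega_i\nabla L_i$ and $\nabla^2\mathcal L_i\preceq\omega_i\nabla^2L_i$. Hence, along every normalized direction,
$$
|\mathcal Q'|\le O^*(\tau),\qquad\mathcal Q''\ge-O^*(\tau). \tag{A5}
$$

The energy bound and the inequality $ue^{-u}\le1-e^{-u}$ give
$$
\langle1-\omega_i\rangle\le2\gamma,\qquad\langle\omega_iL_i\rangle\le2,\qquad\langle\omega_i\mathbb E_ig_i^2\rangle\le6,\qquad\langle\omega_i\mathbf 1_D\rangle\ge\frac1{2D}. \tag{A6}
$$
Units of level $D$ have $\Omega_i=\Omega$, so $|W|^2\le\Omega\le4D/\gamma\le M$.

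Let $a^\circ$ be the $\omega$-weighted mean of the readouts at level $D$. Jensen's inequality, (A3) and (A6) give $|a^\circ|^2\le12D$ and $|a^\circ-\langle a\rangle|^2\le2D\,\mathrm{Var}(a)$. Therefore
$$
\langle|a_i-a^\circ|^2\rangle\le3D\,\mathrm{Var}(a)\le12D/\mu. \tag{A7}
$$
In particular, $\langle|a_i|^2\rangle$ is polynomially bounded.

### III. The disorder bound

**Lemma 3.** *Let $\phi=x_t\,v\cdot H_{t-1}$ with $\|\phi\|\le1$, and put $\delta_i=\mathbf 1_t\,\omega_i\,\mathbb E_i[(y-g_i)\phi]$. Then $\langle\delta_i^2\rangle\le15\gamma\sigma$.*

*Proof.* By (A3), $|v|\le1$. By (A6), $\langle\delta_i^2\rangle\le2$. Set $c_i=\delta_i/(5\sigma)$. For a coordinate vector $e$ of layer $t$, perturb
$$
W_t\to W_t+\alpha\,ev^\top,\qquad a_i\to a_i+\alpha\,c_ie .
$$
Then $H$ becomes exactly $H+\alpha\phi\,Ge$, and $g_i$ becomes
$$
g_i+\alpha(c_i\,e\cdot h_t+\phi\,e\cdot b_{it})+\alpha^2c_i\phi .
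$$
The coefficient of $\alpha^2$ in $\mathcal Q$ is
$$
\Big\langle\omega_i\mathbb E_i\big[(c_i\,e\cdot h_t+\phi\,e\cdot b_{it})^2+\gamma\phi^2|Ge|^2\big]\Big\rangle-2\langle c_i\delta_i\rangle+\frac\sigma2\mathsf V(c).
$$

We average this over the $M$ choices of $e$, using three facts.

- If $c_i\ne0$, the unit has level $t$, so $\mathbb E_i|h_t|^2\le M+\Omega\le2M$.
- The feature $\phi$ is independent of $b_{it}$ and $Ge$, which depend only on $x_{>t}$.
- By (A1), $\sum_e\mathbb E_i[2(e\cdot b_{it})^2+\gamma|Ge|^2]\le\gamma M+2L_i$.

The average is therefore at most
$$
5\sigma\langle c_i^2\rangle-2\langle c_i\delta_i\rangle+\gamma\langle\omega_i\mathbb E_i\phi^2\rangle+\frac2M\langle\omega_iL_i\,\mathbb E_i\phi^2\rangle .
$$
Since $\phi^2=(v\cdot H_{t-1})^2$, Lemma 2(ii) bounds the third term by $\gamma+O^*(\tau)$. By (A2), $\mathbb E_i\phi^2\le2(1+L_i/\gamma)$. Also $\omega_iL_i\le\gamma^{-1}$ and $\omega_iL_i^2\le\gamma^{-2}$, so the last term is at most $8/(M\gamma^3)\le\gamma$.

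Now (A5) gives $\langle\delta_i^2\rangle/(5\sigma)\le2\gamma+O^*(\tau)\le3\gamma$. ∎

### IV. Balance between activity and noise

For a unit of level $t$ the suffix is fixed. Hence $b_{it'}$ is deterministic for $t'\ge t$, and there is a deterministic $v_i$ such that
$$
g_i=b_{it}\cdot h_t+v_i\cdot H_{t-1}+\sum_{t'>t}b_{it'}\cdot\xi_{t'}. \tag{A8}
$$
Define
$$
B_t=\langle\mathbf 1_t\,\omega_i\,b_{it}b_{it}^\top\rangle,\qquad\mathcal R=\langle\omega_i\mathbb E_i(f-g_i)^2\rangle+\frac\sigma2\mathsf V(a).
$$

**Lemma 4.** *We have $|B_t|\le3\sqrt\gamma$ for every $t$, and $\gamma\Omega\le2D^2\mathcal R+O^*(\tau)$.*

*Proof.* Let $Z$ be an invertible $M\times M$ matrix. Replace $W_t$ by $ZW_t$, and let all later layers and all readouts act on $Z^{-1}h_t$. They then receive $s_t+Z^{-1}\xi_t$. Only the activity of layer $t$, the effect of $\xi_t$, and the coupling between the readouts of layer $t$ change. Up to a constant, $\mathcal Q$ becomes
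$$
\gamma\operatorname{tr}(Z\hat\Sigma_tZ^\top)+\operatorname{tr}(Z^{-\top}Y_tZ^{-1}),
$$
where $\hat\Sigma_t=\langle\omega_i\mathbb E_is_ts_t^\top\rangle$ and
$$
Y_t=\Big\langle\omega_i\mathbb E_i\Big[b_{it}b_{it}^\top+\gamma\sum_{u>t}G_{ut}^\top G_{ut}\Big]\Big\rangle+\frac\sigma{4N^2}\sum_{i,j}q_{ij}(a_{it}-a_{jt})(a_{it}-a_{jt})^\top .
$$
Differentiate at $Z=I$. The tangent directions have polynomially bounded norm, so (A5) gives
$$
Y_t=\gamma\hat\Sigma_t+O^*(\tau). \tag{A9}
$$

For the first claim, note that $(w\cdot s_t)^2=(W_t^\top w\cdot H_{t-1})^2$. After rescaling, Lemma 2(ii) gives $\hat\Sigma_t\preceq\Sigma_t+O^*(\tau)I$. Hence
$$
B_t\preceq Y_t\preceq\gamma\Sigma_t+O^*(\tau)I .
$$
The three terms in (A8) are orthogonal, so $b_{it}^\top\Sigma_tb_{it}\le\mathbb E_ig_i^2$. By (A6), $\operatorname{tr}(B_t\Sigma_t)\le6$ and $\operatorname{tr}B_t\le2$. Therefore $\operatorname{tr}B_t^2\le6\gamma+O^*(\tau)\le9\gamma$.

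For the second claim, put $A_{tu}=\langle\omega_i\mathbb E_i|G_{tu}|^2\rangle$ for $t>u\ge0$. The trace of (A9) reads
$$
\gamma\sum_{u<t}A_{tu}=\mathcal R_t+\gamma\sum_{u>t}A_{ut}+O^*(\tau),
$$
where $\mathcal R_t\ge0$ and $\sum_t\mathcal R_t\le\mathcal R$. Sum over $t\ge t_0$, for any $t_0\ge1$. The terms with both indices at least $t_0$ cancel, leaving
$$
\gamma\operatorname{tr}\hat\Sigma_{t_0}\le\gamma\sum_{t\ge t_0>u}A_{tu}\le\mathcal R+O^*(\tau).
$$
The units of level $D$ give $\hat\Sigma_{t_0}\succeq\Sigma_{t_0}/(2D)$. Summing over $t_0$ completes the proof. ∎

### V. Propagation through depth: proof of Theorem 1(a)

Let $\mathcal H_t$ be the span of the coordinates of $H_t$. Let $P_t$ be the orthogonal projection of $L^2(x,\xi)$ onto the functions $\alpha(x_{>t})\cdot H_t$. For each fixed suffix, it acts on prefix functions as the projection $\pi_t$ onto $\mathcal H_t$. At the same cut, $P_{t-1}$ acts as the projection onto the orthogonal sum $\mathcal H_{t-1}\oplus x_t\mathcal H_{t-1}$. Let $\Pi_t$ be the projection onto $x_t\mathcal H_{t-1}$.

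Let $F$ be a function of $x$ alone, so that $P_0F=F$. The function $F-P_{t-1}F$ is orthogonal to the range of $P_{t-1}$ and does not depend on $\xi_t$. It is therefore orthogonal to the range of $P_t$, which means $P_tF=P_tP_{t-1}F$. Put
$$
\Delta_t=(I-P_t)P_{t-1},\qquad R=I-P_D .
$$
The products $(P_tF,P_tF')$ then telescope, giving
$$
(RF,RF')=\sum_{t=1}^D(\Delta_tF,\Delta_tF') \tag{A10}
$$
for all functions $F,F'$ of $x$. On prefix functions, $\Delta_t$ acts as $(I-\pi_t)\Pi_t$.

We claim that every prefix function $\psi$ with $\|\psi\|\le1$ satisfies
$$
\mathbb E_z(\Delta_tf_z,\psi)^2\le\kappa:=35D(\gamma\sigma+\sqrt\gamma). \tag{A11}
$$
Put $\psi'=(I-\pi_t)\psi$ and $\phi=\Pi_t\psi'$, so that $(\Delta_tf_z,\psi)=(f_z,\phi)$. The coordinates of $s_t$ lie in $x_t\mathcal H_{t-1}$, and $\psi'$ is orthogonal to those of $s_t+\xi_t$. For a unit of level $t$, Eq. (A8) therefore gives
$$
\mathbb E_i[g_i\phi]=b_{it}\cdot\mathbb E[s_t\phi]=b_{it}\cdot\mathbb E[s_t\psi']=-b_{it}\cdot w,\qquad w=\mathbb E[\xi_t\psi'] .
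$$
Bessel's inequality gives $|w|\le1$. Thus $\omega_i(f_{z_i},\phi)=\delta_i-\omega_i\,b_{it}\cdot w$, and Lemmas 3 and 4 yield
$$
\langle\mathbf 1_t\,\omega_i^2(f_{z_i},\phi)^2\rangle\le30\gamma\sigma+6\sqrt\gamma .
$$
Since $|(f_z,\phi)|\le1$, removing the weights costs at most $\langle1-\omega_i^2\rangle\le4\gamma$. Lemma 2(i) now proves (A11).

Suppose $F$ has rank at most $r$. Then $\Delta_tF=\sum_{l\le r}\psi_l\,\varphi_l(z)$, with prefix functions $\psi_l$ and orthonormal $\varphi_l$. By (A11) and Cauchy–Schwarz,
$$
(\Delta_tf,\Delta_tF)\le\sqrt\kappa\sum_l\|\psi_l\|\le\sqrt{\kappa r}\,\|\Delta_tF\| .
$$
Summing over $t$ and using (A10) twice gives $(Rf,RF)\le\sqrt{\kappa rD}\,\|RF\|$. Hence
$$
\|f-F\|^2\ge\|Rf-RF\|^2\ge\|Rf\|^2-\kappa rD .
$$
Since $\|Rf\|^2=\min_v\|f-v\cdot H\|^2$, this is Eq. (4). ∎

### VI. Generalization of the units: proof of Theorem 1(b)

Write $P_Df=a^*\cdot H$. By (A3), $|a^*|\le1$. As a function of the readouts, $\mathcal Q$ is convex and equals $\mathcal R$ plus a constant. Compare the present readouts with the choice $a_i=a^*$ for all $i$, which has no coupling energy. Equations (A5) and (A7), Lemma 2(ii), and Eq. (4) with $F=f$ give
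$$
\mathcal R\le\|Rf\|^2+O^*(\tau)\le\mathcal R_*:=36\,rD^2(\gamma\sigma+\sqrt\gamma).
$$

By Lemma 4, $1+\Omega\le3D^2\mathcal R_*/\gamma$. We also have $\mathrm{Var}(a)\le2\mathcal R_*/(\mu\sigma)$, and Jensen's inequality with (A6) gives $\|f-a^\circ\cdot H\|^2\le2D\mathcal R_*$. Using (A3) and (A7),
$$
\langle\|f-a_i\cdot H\|^2\rangle\le4D\mathcal R_*+6D(1+\Omega)\mathrm{Var}(a)\le4D\mathcal R_*+\frac{36D^3\mathcal R_*^2}{\mu\gamma\sigma}.
$$
Put $u=\gamma\sigma+1/\sigma$. Then $\gamma\sigma+\sqrt\gamma\le3u/2$ and $(\gamma\sigma+\sqrt\gamma)^2/(\gamma\sigma)\le2u$. The last display is therefore at most $94000\,r^2D^7u/\mu$.

It remains to restore the individual weights $W_i$. Expand $G$ around $W$ as in (A4), under uniform inputs. Since $\Omega\le M$, the $k$-th term has $L^2$ norm at most $(\mathrm{poly}(M)|W_i-W|)^k$. So $g_i$ changes by $O^*(\tau)|a_i|$ in $L^2$, and Err changes by $O^*(\tau)$. This proves Eq. (5). ∎

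### VII. Proof of Proposition 3

(a) Let $z$ be the unit's frozen value of $x_D$. The rank-one targets $\chi$ and $z\,x_1\cdots x_{D-1}$ agree on its data and are at squared distance $2$. The squared errors of any predictor on these two targets sum to at least $1$.

(b) The bit $x_1$ is free for every unit. Expanding around zero therefore gives
$$
L_i=1+|a_i|^2+\gamma|W_i|^2-2\delta_i\,a_{i1}\cdot W_{i1}+O(|\theta_i|^3),\qquad\delta_i=\mathbb E_i[yx_1].
$$
The $\delta_i$ are independent signs at level $1$ and vanish at the other levels. By Chebyshev's inequality, $|\langle\delta\rangle|\le\sqrt\gamma/4$ with the stated probability. On that event,
$$
\begin{aligned}
2|\langle\delta_i\,a_{i1}\cdot W_{i1}\rangle|
&\le2|\langle\delta\rangle||\langle a\rangle||\langle W\rangle|+2|\langle W\rangle|\sqrt{\mathrm{Var}(a)}+2\sqrt{\langle|a_i|^2\rangle\mathrm{Var}(W)}\\
&\le\tfrac34\langle|a_i|^2+\gamma|W_i|^2\rangle+\tfrac2\gamma\big(\mathrm{Var}(a)+\mathrm{Var}(W)\big).
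\end{aligned}
$$
Clipping multiplies the quadratic part of $L_i$ by $e^{-\gamma}$. When $\mu\sigma\ge4/\gamma$, the coupling energy dominates the last term. Thus $\theta=0$ is a critical point with positive definite Hessian. There $g_i=0$, so $\mathrm{Err}=1$. ∎

## Appendix B: Training details and proof of Theorem 2

In this appendix, "polynomial" refers to the quantities listed in Theorem 2.

### I. Gradient estimates

Write
$$
L_i=U_i+\mathbb E_i[y^2-2yb_0],\qquad U_i=\mathbb E_ig^2+\gamma\Omega_i .
$$
The term $U_i$ involves no labels. A unit computes it and its gradient exactly, by propagating $\mathbb E_iH_tH_t^\top$ through Eq. (1) with the known value of $\mathbb E_ix_t$.

We have $U_i/2-1\le L_i\le2U_i+2$. If $U_i$ exceeds a suitable polynomial threshold, the proof of Lemma 1 shows that $|\nabla\mathcal L_i|$ is below the required accuracy, and the unit uses zero. Otherwise, by (A4), the variable $y^2-2yb_0$ and its gradient have polynomial second moments. The unit averages them over $n$ fresh examples and substitutes the results in $\nabla\mathcal L_i=e^{-\gamma L_i}\nabla L_i$.

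By Chebyshev's inequality, $n$ polynomial in the parameters, $T$ and $1/\beta$ makes the error in $\nabla\mathcal E$ at most $\beta$ at all $T$ steps, except with probability $\varepsilon/3$.

### II. Reaching nearly stable states

By Lemma 1, $\nabla\mathcal E$ and $\nabla^2\mathcal E$ are $K$-Lipschitz for a polynomial $K\ge1$. Set
$$
\eta=\frac1K,\qquad\zeta=\lambda^2,\qquad S=\eta T_1\ge1,\qquad\rho=\frac{\zeta}{8KS},\qquad J=\Big\lceil\frac{12NS}{\varepsilon\rho^2}\Big\rceil,\qquad T=JT_1 .
$$
An *epoch* is a kick followed by $T_1$ steps. We choose $S$ at the end.

A step with gradient error at most $\beta$ changes the energy by at most $-\frac\eta2|\nabla\mathcal E|^2+\frac\eta2\beta^2$. Since $\mathcal E\ge0$, we have $|\nabla\mathcal E|^2\le2K\mathcal E$. A kick of length $\ell$ therefore raises the energy by at most $\ell\sqrt{2K\mathcal E}+K\ell^2$.

Choose $\nu$ inverse polynomial in the parameters and $S$ so that, except with probability $\varepsilon/3$, every kick has length $\ell$ with
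$$
\ell\le\rho/4,\qquad J(\ell\sqrt{3KN}+K\ell^2)\le N/4 .
$$
Require also $S\beta\le\rho/4$ and $JS\beta^2\le N/2$. By induction, $\mathcal E\le3N/2$ throughout, and $\eta\sum|\nabla\mathcal E|^2\le3N$ over the whole run.

Call an epoch *stalled* if $\eta\sum|\nabla\mathcal E|^2\le\rho^2/(4S)$ over its steps. All but at most $\varepsilon J$ epochs are stalled. By Cauchy–Schwarz, a stalled epoch stays within distance $\rho$ of the state $\theta^0$ that preceded its kick. One of its gradients has norm at most $\rho$, so all of them have norm at most $3K\rho\le\zeta$. Its Hessians lie within $K\rho\le\zeta/2$ of $A=\nabla^2\mathcal E(\theta^0)$. Hence all its states are nearly stable, unless the least eigenvalue $-m$ of $A$ is below $-\zeta/2$.

We show that stalling is unlikely in that case. Let $e$ be a corresponding unit eigenvector. Suppose that two kicks of length at most $\rho/4$ differ by $we$, and that each leads to a stalled epoch for some admissible sequence of gradient errors. The difference $d_k$ of the two trajectories satisfies
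$$
d_{k+1}=(I-\eta A)d_k+\eta r_k,\qquad|r_k|\le K\rho|d_k|+2\beta .
$$
If $|w|\ge8S\beta$, then $S(\frac32K\rho|w|+2\beta)\le|w|/2$. The operator norm of $I-\eta A$ is $1+\eta m$, so induction gives
$$
|d_k-(1+\eta m)^kwe|\le\tfrac12(1+\eta m)^k|w|\qquad(k\le T_1).
$$
Since $|d_{T_1}|\le2\rho$, we conclude in all cases that
$$
|w|\le w_0:=\max\big(8S\beta,\;4\rho e^{-S\zeta/4}\big).
$$

Thus the set of kicks of length at most $\rho/4$ that can stall meets each line parallel to $e$ in a set of diameter at most $w_0$. Its Gaussian measure is at most $w_0/\nu$. Both $J$ and $1/\nu$ grow only polynomially in $S$. We can therefore choose a polynomial $S$, and then an inverse polynomial $\beta$, such that $Jw_0/\nu\le\varepsilon/3$.

A union bound over the three failure events proves Theorem 2. ∎
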